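# Order-Optimal Uncertainty Quantification for Drifting Parameters under Tightly Bounded Random Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive set-valued estimation of $p$ parameters that drift by at most $\nu$ per sample. The regressors have norm at most one, the disturbances are bounded by $\bar w$, and $\nu,\bar w$ are known. An estimator that keeps one zonotope and a history stack of fixed size contains the parameters at all times, with no excitation or tuning condition. Our main result bounds the width of its sets along the current regressor. For independent disturbances uniform on $[-\bar w,\bar w]$ and $0<\sqrt p\,\nu\le2\bar w$, a stack of $O(p^{3/2}\log2p)$ samples gives a long-run expected width, capped at $2\sqrt p\,\bar w$, of $O(p^{3/4}\sqrt{\nu\bar w})$. The regressors and the drift may depend on past data. For independent regressors uniform on the sphere, no guaranteed estimator improves on this order, whatever its memory. We prove analogous matching bounds for disturbances with power-law edges of exponent at least one, and apply the estimator to control barrier functions.

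## I. Introduction

A controller that must remain safe while it learns needs a set that certainly contains the unknown parameters. Control barrier functions (CBFs) [2] turn such a set into a constraint on the input [3], and the width of the set determines how restrictive that constraint is. The set should therefore be valid at all times, narrow, and of bounded complexity.

Cohen, Mann, Leahy and Belta [1] construct such sets from recursive least squares (RLS) with a history stack. Their Theorem 1 places a constant parameter $\theta$ in the zonotope $\mathcal Z(\hat\theta(t),\Gamma(t))$ formed by the RLS estimate and gain. It assumes finite excitation and the tuning condition $\|P(\hat\theta_0-\theta)\|_\infty+\bar w_\infty/\beta\le1$, where $P$ is the prior weight, $\beta$ is the discount factor, and $\bar w_\infty$ bounds the correlation between regressors and disturbances. Since $\Gamma(t)$ does not depend on the measured outputs, the width of this zonotope cannot fall below the disturbance level (Remark 1).

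Set-membership identification (SMID) [4], [5] does use the outputs. For constant parameters, persistent excitation, and disturbances that approach their bounds, its sets shrink to a point [6], with known finite-sample rates [7]. Convergence in volume survives online data selection [8]. The closest result to ours is by Xu and Li [9]. They remove excitation and bound the sum of $T$ widths by $O(p^3\log(pT))$, for a constant parameter and with all data retained. They leave sharper dimension dependence and reduced-complexity estimators open. For drifting parameters there are guaranteed interval, box and zonotope estimators [10]–[12], but we know of no result that identifies the attainable width in terms of drift and dimension.

This paper identifies that width, in time average and for disturbances with power-law edges. We first extend the containment guarantee of [1] to drifting parameters, without excitation or tuning conditions and at the cost per sample of RLS (Sec. III). We then show that one zonotope and a stack whose size is independent of the drift and the horizon attain the optimal order in both $\nu$ and $p$ (Sec. IV). The estimators are assembled from classical parts, and the exponent of $\nu$ is familiar from scalar regression with one-sided errors [13]. Our contribution is the sharp multivariate bound, without excitation and with fixed memory. Its main tool is a comparison between the feasible set and the solution of a Riccati recursion. We close with the application to CBFs (Sec. V).

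## II. Preliminaries and Problem Formulation

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its unit ball. Sums and differences of sets are taken elementwise. We write $\mathcal Z(c,G)=\{c+Gu:\|u\|_\infty\le1\}$ and $\mathcal E(c,\Gamma)=c+\Gamma^{1/2}\mathbb B$. The width of a set $K$ along $\phi$ is $\operatorname{wd}(K,\phi)=\sup_{v\in K-K}\phi^\top v$.

We observe samples $(\phi_k,y_k)$, $k\ge0$, with

$$y_k=\phi_k^\top\theta_k+w_k,\quad \|\phi_k\|\le1,\quad |w_k|\le\bar w,\quad\|\theta_{k+1}-\theta_k\|\le\nu, \tag{1}$$

where $\bar w>0$ and $\nu\ge0$ are known. We also know that $\theta_0\in\mathcal Z_0=\mathcal Z(\hat\theta_0,P^{-1})$ with $P\succ0$, and that every $\theta_k$ lies in a closed convex set $\Omega\supseteq\mathcal Z_0$, which may be $\mathbb R^p$. Let $D_0$ be the diameter of $\mathcal Z_0$. After scaling, the samples used in [1] are the case $\nu=0$.

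**Definition 1.** An estimator that computes $K_k\subseteq\mathbb R^p$ from $(\phi_j,y_j)_{j<k}$ and $\phi_k$ is *guaranteed* if $\theta_k\in K_k$ for all $k$ and all sequences satisfying the conditions above. Its *width* is $W_k=\operatorname{wd}(K_k,\phi_k)$.

**Remark 1.** The outputs $y_j=\phi_j^\top\hat\theta_0$ are consistent with every constant parameter in $\hat\theta_0+\bar w\mathbb B$. Suppose that an estimator is valid for these parameters and all disturbances bounded by $\bar w$, and that the outputs affect only the center of its set. Then $W_k\ge2\bar w\|\phi_k\|$, whatever outputs are observed. This applies to the zonotope of [1] whenever it is tuned to cover these cases.

Each sample defines a slab $S_k=\{\vartheta:|y_k-\phi_k^\top\vartheta|\le\bar w\}$. In terms of the slacks $s_k^\pm=\bar w\pm w_k$,

$$\vartheta\in S_k\iff -s_k^-\le\phi_k^\top(\vartheta-\theta_k)\le s_k^+. \tag{2}$$

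Probability enters only our bounds on width. Let $(\mathcal F_k)$ be a filtration for which $\phi_k$, $\theta_k$ and $w_{k-1}$ are $\mathcal F_k$-measurable. Regressors and drift may thus react to past disturbances.

**Definition 2.** An *edge profile* is a nondecreasing function $q:[0,\infty)\to[0,1]$, with $q(0)=0$ and $q(\gamma s)\ge\min\{1,\gamma q(s)\}$ for $\gamma\ge1$, such that almost surely

$$\mathbb P(s_k^\pm\le s\mid\mathcal F_k)\ge q(s)$$

for all $k$, all $s\ge0$ and both signs. For $\alpha,b\ge1$ and $\ell>0$, the disturbance is *$(\alpha,\ell,b)$-regular* if $q(s)=\min\{1,(s/\ell)^\alpha\}$ is an edge profile and the same probabilities are at most $b\,q(s)$.

Every disturbance, including a deterministic one, has the profile $\mathbf 1\{s\ge2\bar w\}$. A disturbance whose conditional density on $[-\bar w,\bar w]$ lies between $a_1/(2\bar w)>0$ and $a_2/(2\bar w)$ is $(1,2\bar w/a_1,a_2/a_1)$-regular. This covers uniform and truncated Gaussian laws. For a regular disturbance we put

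$$\eta_*=(\sqrt p\,\nu\,\ell^\alpha)^{1/(1+\alpha)},\qquad q_*=(\eta_*/\ell)^\alpha. \tag{3}$$

Then $\eta_*q_*=\sqrt p\,\nu$, and $\eta_*\le\ell$ whenever $\sqrt p\,\nu\le\ell$.

## III. Recursive Estimation with a Dead Zone

We begin with an estimator that has the same state $(\hat\theta,\Gamma)$ as RLS and costs $O(p^2)$ operations per sample. It combines a shallow ellipsoidal cut [14] with Schweppe's time update [4]. Counting cuts through volume is also the approach of [9].

Fix any $r>0$, and set $\beta=\nu/r$, $\delta=1/(8p)$ and $\Gamma_0=pP^{-2}$. Let $\rho_k=(\phi_k^\top\Gamma_k\phi_k)^{1/2}$ and $e_k=y_k-\phi_k^\top\hat\theta_k$. Sample $k$ is *active* if $\rho_k\ge2r$ and $|e_k|\ge\bar w-\delta\rho_k$. For an active sample, with $\operatorname{sgn}0=1$, put

$$\hat\theta_{k+1}=\hat\theta_k+\frac{(1-\delta)\operatorname{sgn}(e_k)}{2(p+1)\rho_k}\Gamma_k\phi_k,\qquad
\Gamma_k'=\Big(1+\frac1{2p(p+1)}\Big)\Big(\Gamma_k-\frac{\Gamma_k\phi_k\phi_k^\top\Gamma_k}{(p+1)\rho_k^2}\Big).$$

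Otherwise put $\hat\theta_{k+1}=\hat\theta_k$ and $\Gamma_k'=\Gamma_k$. In both cases let

$$\Gamma_{k+1}=(1+\beta)(\Gamma_k'+\beta r^2I). \tag{4}$$

We measure progress by $L_r(\Gamma)=\log\det(I+\Gamma/r^2)\ge0$.

**Lemma 1.** *Let $\Gamma\succ0$, $\|\phi\|\le1$, $\rho^2=\phi^\top\Gamma\phi\ge4r^2$ and $0\le c<1$. Then*

$$L_r(\Gamma-c\,\Gamma\phi\phi^\top\Gamma/\rho^2)\le L_r(\Gamma)-3c/4.$$

*Proof.* The ratio of the two determinants is $1-c\,\phi^\top\Gamma(\Gamma+r^2I)^{-1}\Gamma\phi/\rho^2$. Since $\Gamma(\Gamma+r^2I)^{-1}\Gamma\succeq\Gamma-r^2I$, this ratio is at most $1-3c/4$. ∎

**Proposition 1.** *For every $r>0$ and $k\ge0$, we have $\theta_k\in\mathcal E(\hat\theta_k,\Gamma_k)\subseteq\mathcal Z(\hat\theta_k,\Gamma_k^{1/2})$. For every edge profile $q$,*

$$\mathbb E\sum_{k<T}q(\delta\rho_k)\mathbf 1\{\rho_k\ge2r\}\le4(p+1)\big(L_r(\Gamma_0)+2pT\nu/r\big). \tag{5}$$

*Proof.* Containment holds at $k=0$. Assume it at an active $k$. Decompose $u=\Gamma_k^{-1/2}(\theta_k-\hat\theta_k)$ into its coordinate $\tau$ along the unit vector $\operatorname{sgn}(e_k)\Gamma_k^{1/2}\phi_k/\rho_k$ and an orthogonal part $u_\perp$. Then $1\ge\tau\ge(|e_k|-\bar w)/\rho_k\ge-\delta$, so

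$$\|u\|^2+(\tau+\delta)(\tau-1)/p\le1.$$

Completing the square gives

$$\|u_\perp\|^2+\frac{p+1}p\Big(\tau-\frac{1-\delta}{2(p+1)}\Big)^2\le1+\frac\delta p+\frac1{4p(p+1)}\le1+\frac1{2p(p+1)}.$$

This says that $\theta_k\in\mathcal E(\hat\theta_{k+1},\Gamma_k')$, which also holds at inactive samples. Applying the Cauchy–Schwarz inequality to support functions gives $\mathcal E(0,\Gamma_k')+\nu\mathbb B\subseteq\mathcal E(0,\Gamma_{k+1})$, and the induction is complete.

By Lemma 1, an active sample changes $L_r$ by at most $\frac1{2(p+1)}-\frac3{4(p+1)}=-\frac1{4(p+1)}$. Step (4) adds at most $2p\beta$, because $I+\Gamma_{k+1}/r^2\preceq(1+\beta)^2(I+\Gamma_k'/r^2)$. The right side of (5) therefore bounds the number of active samples.

Finally, let $\rho_k\ge2r$. If $\phi_k^\top(\theta_k-\hat\theta_k)\ge0$, then $s_k^-\le\delta\rho_k$ makes the sample active. Otherwise $s_k^+\le\delta\rho_k$ does. The case is determined by $\mathcal F_k$, so the conditional probability of activity is at least $q(\delta\rho_k)$. ∎

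**Example 1.** For uniform disturbances take $r=8p\sqrt{(p+1)\nu\bar w}$. By (5), the long-run average of $\mathbb E\min\{\rho_k,16p\bar w\}$ is at most

$$2r+128p^2(p+1)\nu\bar w/r=32p\sqrt{(p+1)\nu\bar w}.$$

Here $\rho_k$ is the half-width of the ellipsoid. The bound vanishes with the drift, in contrast to Remark 1. The next section lowers its dimension factor from $p^{3/2}$ to $p^{3/4}$.

## IV. Recursive Set-Membership Tracking

Our second estimator stores samples and absorbs them into a zonotope in blocks, in the spirit of block parallelotopic bounding [15]. For the absorption we use barycentric spanners.

**Lemma 2** ([16]). *Let $K\subset\mathbb R^p$ be compact and convex, and let $c\in K$. With $O(p^2\log2p)$ linear optimizations over $K$, one can find $G\in\mathbb R^{p\times p}$ with columns in $K-c$ such that $K\subseteq\mathcal Z(c,2G)$.*

If $K-c$ spans a proper subspace, one works in that subspace and pads $G$ with zeros. Since $K-K$ is convex and symmetric, the zonotope $\mathcal Z=\mathcal Z(c,2G)$ satisfies

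$$\mathcal Z-\mathcal Z\subseteq4p(K-K). \tag{6}$$

Fix a stack size $M\ge1$. Start with $K_0=\mathcal Z_0$ and an empty stack. At sample $k$:

1. Store the sample and its time stamp if $K_k\not\subseteq S_k$.
2. Put $K_{k+1}^-=((K_k\cap S_k)+\nu\mathbb B)\cap\Omega$.
3. If the stack has fewer than $M$ entries, put $K_{k+1}=K_{k+1}^-$. Otherwise *compress*: enclose $K_{k+1}^-$ in a zonotope $\mathcal Z$ by Lemma 2, put $K_{k+1}=\mathcal Z\cap\Omega$, and empty the stack.

All choices follow fixed measurable rules. A point lies in $K_k$ exactly when it ends a polygonal path in $\Omega$ that starts in the latest zonotope, meets each stored slab at its time stamp, and has speed at most $\nu$. Optimizing over $K_k$ is thus a convex program with $O(Mp)$ variables, and a second-order cone program if $\Omega$ is polyhedral. Step 1 needs two such programs. Apart from the choice of $M$, the estimator uses no knowledge of the edge profile.

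The difficulty in the analysis is that a small slack constrains the error on one side only. The next lemma converts one-sided constraints into a quadratic bound with no dependence on dimension. Its proof applies the Gaussian change of measure from PAC-Bayesian analysis [17], [18] at each of a sequence of scales.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $q$ be an edge profile and let $N>0$. For $t\le k<t+n$, let $a_k\in\mathbb R^D$, $\eta_k\ge0$ and $\omega_k\in[0,q(\eta_k)]$ be $\mathcal F_k$-measurable, with $\|a_k\|\le1$ and $\sum_k\omega_k\le N$. With probability at least $3/4$ given $\mathcal F_t$, all $m\in(t,t+n]$ and $\xi\in\mathbb R^D$ such that*

$$-s_k^-\le\eta_ka_k^\top\xi\le s_k^+\qquad(t\le k<m) \tag{7}$$

*satisfy*

$$\sum_{k=t}^{m-1}\omega_k(a_k^\top\xi)^2\le\tfrac12\|\xi\|^2+C_0N.$$

*Proof.* We work conditionally on $\mathcal F_t$. Let $\gamma$ range over $\{2^i:i\ge18\}$. For each $\gamma$ put $\pi_k=\gamma\omega_k\mathbf 1\{\gamma\omega_k\le1\}$. Definition 2 gives

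$$\mathbb P(s_k^\pm\le\gamma\eta_k\mid\mathcal F_k)\ge\min\{1,\gamma\omega_k\}. \tag{8}$$

Adjoin an independent uniform variable to the filtration at each step. Using it to thin the events in (8), choose $\mathcal F_{k+1}$-measurable events $H_k^\pm\subseteq\{s_k^\pm\le\gamma\eta_k\}$ of conditional probability exactly $\pi_k$, taking them empty if $\pi_k=0$. The total number $n_\gamma$ of these events that occur satisfies $\mathbb En_\gamma\le2\gamma N$.

For $x\in\mathbb R^D$ define

$$\zeta_k(x)=\mathbf 1\{a_k^\top x\ge2\gamma\}\mathbf 1_{H_k^+}+\mathbf 1\{a_k^\top x\le-2\gamma\}\mathbf 1_{H_k^-},$$

$$F_{\gamma,m}(x)=\sum_{k=t}^{m-1}\Big(\tfrac12\pi_k\mathbf 1\{|a_k^\top x|\ge2\gamma\}-\zeta_k(x)\Big).$$

Given $\mathcal F_k$, the variable $\zeta_k(x)$ is Bernoulli with mean $\pi_k\mathbf 1\{|a_k^\top x|\ge2\gamma\}$. Since $1-e^{-1}\ge1/2$, the process $e^{F_{\gamma,m}(x)}$ is a supermartingale in $m$ starting at one. So is its integral against $\mu_\gamma=\mathcal N(0,\gamma^{3/2}I)$. By Ville's maximal inequality, outside an event of probability at most $\sum_\gamma e^{-\sqrt\gamma}\le1/8$,

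$$\log\int e^{F_{\gamma,m}}\,d\mu_\gamma\le\sqrt\gamma\qquad\text{for all }\gamma,m. \tag{9}$$

The variable $Y=\sum_\gamma64\gamma e^{-\sqrt\gamma/2}n_\gamma$ has mean at most $128N\sum_\gamma\gamma^2e^{-\sqrt\gamma/2}\le N$. Thus (9) and $Y\le8N$ hold together with probability at least $3/4$. We work on this event.

Let $m,\xi$ satisfy (7). Put $z_k=a_k^\top\xi$, $\mu'=\mathcal N(\xi,\gamma^{3/2}I)$, and

$$A_\gamma=\sum_{k=t}^{m-1}\omega_k\mathbf 1\{|z_k|\ge2\gamma\}.$$

The variational inequality $\int F\,d\mu'\le\mathrm{KL}(\mu'\|\mu_\gamma)+\log\int e^F\,d\mu_\gamma$ and (9) give

$$\int F_{\gamma,m}\,d\mu'\le\frac{\|\xi\|^2}{2\gamma^{3/2}}+\sqrt\gamma.$$

We bound the left side from below. If $\gamma\omega_k>1$, then (7) and (8) force $|z_k|\le\gamma$, outside a null set that does not depend on $\xi$. Hence $|z_k|\ge2\gamma$ implies $\pi_k=\gamma\omega_k$, and it also implies $\mu'\{|a_k^\top x|\ge2\gamma\}\ge1/2$. On $H_k^+$, condition (7) gives $z_k\le\gamma$, so the Gaussian tail bound yields $\mu'\{a_k^\top x\ge2\gamma\}\le e^{-\sqrt\gamma/2}$. The event $H_k^-$ is symmetric. Therefore

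$$\frac\gamma4A_\gamma\le\frac{\|\xi\|^2}{2\gamma^{3/2}}+\sqrt\gamma+e^{-\sqrt\gamma/2}n_\gamma.$$

If $A_\gamma>0$, then $\|\xi\|\ge2\gamma$ and $\sqrt\gamma\le\|\xi\|^2/(4\gamma^{3/2})$. In every case it follows that

$$16\gamma^2A_\gamma\le48\gamma^{-1/2}\|\xi\|^2+64\gamma e^{-\sqrt\gamma/2}n_\gamma.$$

Group the indices according to whether $|z_k|<2^{19}$ or $|z_k|\in[2\gamma,4\gamma)$. Since $48\sum_\gamma\gamma^{-1/2}<1/2$,

$$\sum_{k=t}^{m-1}\omega_kz_k^2\le2^{38}N+\sum_\gamma16\gamma^2A_\gamma\le\tfrac12\|\xi\|^2+(2^{38}+8)N.\qquad∎$$

To handle drift, we apply Lemma 3 to entire error trajectories. Fix $\eta>0$, $r=\sqrt p\,\eta$, $N\ge2$, and an integer $n\ge1$ with $n\nu\le r$. Given an $\mathcal F_t$-measurable matrix $Q\succ0$, define for $t\le k<t+n$

$$\Pi_t=Q/p,\qquad\Pi_{k+1}=\Pi_k-\frac{\omega_k}{1+\omega_k}\Pi_k\psi_k\psi_k^\top\Pi_k+\frac{\eta^2}nI. \tag{10}$$

Here $\eta_k=(\phi_k^\top\Pi_k\phi_k)^{1/2}$ and $\psi_k=\phi_k/\eta_k$, with $\psi_k=0$ if $\phi_k=0$. We set $\omega_k=q(\eta_k)$ if $\eta_k\ge2\eta$ and $\sum_{j=t}^{k-1}\omega_j<N-1$, and $\omega_k=0$ otherwise. In particular, $\sum_k\omega_k\le N$. This is a Kalman covariance recursion whose weights resemble online Lewis weights [19]. The estimator does not compute it.

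**Lemma 4.** *Let $R^2=10p+2C_0N$. For all $m\in(t,t+n]$,*

$$L_\eta(\Pi_m)\le L_r(Q)+p-\tfrac38\sum_{k=t}^{m-1}\omega_k. \tag{11}$$

*Moreover, with probability at least $3/4$ given $\mathcal F_t$, the following holds for all such $m$. Every sequence with $\vartheta_t\in\mathcal E(\theta_t,Q)$, and with $\vartheta_k\in S_k$ and $\|\vartheta_{k+1}-\vartheta_k\|\le\nu$ for $t\le k<m$, ends at a point $\vartheta_m\in\mathcal E(\theta_m,R^2\Pi_m)$.*

*Proof.* We have $L_\eta(\Pi_t)=L_r(Q)$. By Lemma 1, the rank-one term in (10) lowers $L_\eta$ by at least $3\omega_k/8$. The last term raises it by at most $p/n$. This proves (11).

Let $\xi$ have blocks $\xi_\circ\in\mathbb R^p$ and $(\xi_k,\xi_k')\in\mathbb R\times\mathbb R^p$ for $t\le k<t+n$. Define

$$x_t=\Pi_t^{1/2}\xi_\circ,\qquad x_{k+1}=x_k+\frac{\Pi_k\psi_k}{1+\omega_k}\big(\sqrt{\omega_k}\,\xi_k-\omega_k\psi_k^\top x_k\big)+\frac\eta{\sqrt n}\xi_k'.$$

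Then $x_k=\Lambda_k\xi$ for an $\mathcal F_k$-measurable matrix $\Lambda_k$, and $\Lambda_k\Lambda_k^\top=\Pi_k$ by induction. Indeed, $x_k$ does not involve $(\xi_k,\xi_k')$, and $\psi_k^\top\Pi_k\psi_k=1$ when $\omega_k>0$. The coefficient of $\Pi_k\psi_k\psi_k^\top\Pi_k$ in $\Lambda_{k+1}\Lambda_{k+1}^\top$ is therefore

$$-\frac{2\omega_k}{1+\omega_k}+\frac{\omega_k^2+\omega_k}{(1+\omega_k)^2}=-\frac{\omega_k}{1+\omega_k}.$$

Hence $a_k=\Lambda_k^\top\psi_k$ has norm at most one. We work on the event of Lemma 3 for these vectors.

Given a sequence as in the statement, let $v_k=\vartheta_k-\theta_k$ and choose

$$\xi_\circ=\Pi_t^{-1/2}v_t,\qquad\xi_k=\sqrt{\omega_k}\,\psi_k^\top v_k,\qquad\xi_k'=\frac{\sqrt n}\eta(v_{k+1}-v_k)$$

for $k<m$, with the remaining blocks zero. Then $x_k=v_k$ for $k\le m$, so (7) follows from (2). Also $\|\xi_\circ\|^2\le p$ and $\sum_k\|\xi_k'\|^2\le4n^2\nu^2/\eta^2\le4p$. Consequently

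$$\|\xi\|^2\le5p+\sum_{k=t}^{m-1}\omega_k(a_k^\top\xi)^2\le5p+\tfrac12\|\xi\|^2+C_0N.$$

Thus $\|\xi\|\le R$, and $v_m=\Lambda_m\xi\in\mathcal E(0,R^2\Pi_m)$. ∎

We can now state the main theorem. Let $J_T\le T/M$ be the number of compressions caused by the first $T$ samples.

**Theorem 1.** *There is an absolute constant $C\ge1$ such that the estimator of this section has the following properties.*

*(i) It is guaranteed, for every $M\ge1$.*

*(ii) For every edge profile $q$, every $\eta>0$ and every $T\ge1$, the scaled widths $\bar W_k=W_k/(C\sqrt p)$ satisfy*

$$\mathbb E\sum_{k<T}q(\bar W_k)\mathbf 1\{\bar W_k\ge\eta\}\le C\Big(p\log\Big(2+\frac{D_0}\eta\Big)+\frac{T\sqrt p\,\nu}\eta+p\log(2p)\,\mathbb EJ_T\Big). \tag{12}$$

*(iii) If the disturbance is $(\alpha,\ell,b)$-regular, $0<\sqrt p\,\nu\le\ell$, and $M\ge M_0:=4bC(C\sqrt p)^\alpha p\log(2p)$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\min\{W_k,C\sqrt p\,\ell\}\le4C^2\sqrt p\,\eta_*. \tag{13}$$

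*(iv) If, in addition, $\operatorname{diam}\Omega\le\lambda\sqrt p\,\ell$ and $M\ge\lambda M_0$ for some $\lambda\ge1$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb EW_k\le12C^2\sqrt p\,\eta_*+2C^2p\nu\log_2(2\lambda).$$

*Proof.* (i) If $\theta_k\in K_k$, then (1) gives $\theta_{k+1}\in K_{k+1}^-\subseteq K_{k+1}$.

(ii) Let $r=\sqrt p\,\eta$. If $\nu>r$, the right side of (12) exceeds $T$ and there is nothing to prove. Otherwise take $n=\min\{T,\lfloor r/\nu\rfloor\}$, with $n=T$ if $\nu=0$. Then $n\nu\le r$ and $T/n\le1+2T\nu/r$. Take $N=Ap$, where the absolute constant $A\ge2$ satisfies

$$\log(40+8C_0A)+2-\tfrac38(A-1)\le-9. \tag{14}$$

We use the potential

$$\Psi(K)=\min\{\log\det(Q/r^2):Q\succeq r^2I,\ K-K\subseteq\mathcal E(0,Q)\}\ge0.$$

Its minimizer is unique, since it describes the minimum-volume ellipsoid containing $(K-K)\cup r\mathbb B$. We have $\Psi(K_0)\le2p\log(2+D_0/\eta)$.

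*Phases.* We divide time into phases, the first starting at zero. In a phase starting at $t$, run (10) from the minimizer $Q$ for $K_t$. The phase ends at the first $m>t$ for which one of the following holds:

- (a) $K_m^--K_m^-\not\subseteq\mathcal E(0,4R^2\Pi_m)$;
- (b) $\sum_{k=t}^{m-1}\omega_k\ge N-1$;
- (c) $K_m$ results from a compression, or $m=t+n$, or $m=T$.

If $m<T$, the next phase starts at $m$. These times are stopping times. Call a phase *failed* if (a) holds at its end, and *good* if (b) holds and (a) does not. Let $V$, $V_f$ and $V_g$ count all, failed and good phases. Then

$$V\le V_g+V_f+J_T+T/n+1. \tag{15}$$

No compression occurs strictly inside a phase, and $K_t\subseteq\mathcal E(\theta_t,Q)$ by (i). Every point of $K_m^-$ therefore ends a sequence of the kind in Lemma 4. Applying that lemma for each possible starting time shows that each phase fails with conditional probability at most $1/4$. Hence $\mathbb EV_f\le\mathbb EV/4$.

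*Widths within a phase.* For $t\le k<m$ we have $K_k-K_k\subseteq\mathcal E(0,4R^2\Pi_k)$. At $k=t$ this follows from $Q=p\Pi_t$, and afterwards from the absence of (a). Thus $W_k\le2R\eta_k$. Require $C\ge4\sqrt{10+2C_0A}$, so that $\bar W_k\le\eta_k/2$. If $\bar W_k\ge\eta$, then $\eta_k\ge2\eta$. As (b) has not yet occurred, $\omega_k=q(\eta_k)\ge q(\bar W_k)$. The sum in (12) is therefore at most $NV$.

*Change of potential.* In every phase,

$$K_m^--K_m^-\subseteq(K_t-K_t)+2r\mathbb B\subseteq\mathcal E(0,9Q),$$

so $\Psi(K_m^-)\le\Psi(K_t)+3p$. In a good phase, the matrix $4R^2(\Pi_m+\eta^2I)$ is admissible for $\Psi(K_m^-)$. Using (11), (14) and $L_r(Q)\le\Psi(K_t)+p$, we obtain

$$\Psi(K_m^-)\le p\log(4R^2/p)+L_\eta(\Pi_m)\le\Psi(K_t)-9p.$$

By (6), a compression adds at most $2p\log(4p)$. Summing over phases gives

$$0\le\Psi(K_0)+3pV-12pV_g+2p\log(4p)J_T.$$

Substitute the resulting bound on $V_g$ into (15) and take expectations:

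$$\tfrac12\mathbb EV\le\frac{\Psi(K_0)}{12p}+\Big(1+\frac{\log4p}6\Big)\mathbb EJ_T+\frac{2T\nu}r+2.$$

Multiplying by $2N=2Ap$ proves (12) for a sufficiently large absolute constant $C$.

(iii) Let $\Sigma_T=\mathbb E\sum_{k<T}q(\bar W_k)$. By (i) and (2), sample $k$ is stored only if $\min\{s_k^+,s_k^-\}<W_k$. This has conditional probability at most $2b\,q(W_k)\le2b(C\sqrt p)^\alpha q(\bar W_k)$. Each compression consumes $M$ stored samples, so

$$Cp\log(2p)\,\mathbb EJ_T\le\frac{M_0}{2M}\Sigma_T. \tag{16}$$

For $M\ge M_0$, (12) now yields

$$\tfrac12\Sigma_T\le Tq(\eta)+Cp\log(2+D_0/\eta)+CT\sqrt p\,\nu/\eta. \tag{17}$$

Taking $\eta=\eta_*$ gives $\limsup\Sigma_T/T\le4Cq_*$. By Jensen's inequality, the long-run average of $\mathbb E\min\{\bar W_k/\ell,1\}$ is at most $(4Cq_*)^{1/\alpha}\le4C\eta_*/\ell$. This is (13).

(iv) Consider the levels $x=2^iC\sqrt p\,\ell<\lambda\sqrt p\,\ell$ with $i\ge0$. There are at most $\log_2(2\lambda)$ of them, and their sum is at most $2\lambda\sqrt p\,\ell$. Apply (12) with $\eta=x/(C\sqrt p)\ge\ell$, and use (16). The long-run expected fraction of samples with $W_k\ge x$ is then at most $C^2p\nu/x+2Cq_*/\lambda$. Widths in the intervals $(x,2x]$ therefore contribute at most

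$$2C^2p\nu\log_2(2\lambda)+8C\sqrt p\,\ell q_*$$

in total. Since $W_k\le\operatorname{diam}\Omega$, all other widths are covered by (13). The claim follows from $\ell q_*\le\eta_*$. ∎

Part (i) retains only the prior bound $\|P(\hat\theta_0-\theta_0)\|_\infty\le1$ from the tuning condition of [1]. No part of the theorem assumes excitation.

**Example 2.** For uniform disturbances, $M_0=O(p^{3/2}\log2p)$ and

$$\sqrt p\,\eta_*=p^{3/4}\sqrt{2\nu\bar w}.$$

If instead $\nu=0$, as in [1], then (17) with $\eta=\ell/T$ shows that the expected capped width, averaged over $T$ samples, is $O(\log T/T)$. For an arbitrary deterministic disturbance, take $q=\mathbf 1\{s\ge2\bar w\}$ and $\eta=2\bar w$ in (12). The long-run fraction of samples with $W_k\ge2C\sqrt p\,\bar w$ is then at most $C\big(\sqrt p\,\nu/(2\bar w)+p\log(2p)/M\big)$.

**Remark 2.** Plain zonotopes also attain the order in (13). Kashin's theorem [20] provides $H\in\mathbb R^{p\times2p}$ with $\mathbb B\subseteq\mathcal Z(0,H)\subseteq C'\mathbb B$, where $C'$ is absolute. With $\eta=\eta_*$ and $n=\lfloor r/\nu\rfloor$, the matrices $\Pi_k$ in the proof depend only on the data and the known constants. For any $c_k\in K_k$, the zonotope $\mathcal Z(c_k,2R\Pi_k^{1/2}H)$ contains $K_k$ and has width at most $4C'R\eta_k$. The proof bounds $\mathbb E\sum q(\eta_k)\mathbf 1\{\eta_k\ge2\eta\}$, and (16) bounds $\mathbb EJ_T$. Hence (13) holds for these zonotopes with a larger constant. We do not claim that they can be computed in polynomial time.

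It remains to show that the order $\sqrt p\,\eta_*$ cannot be improved. We use two classical facts. The Šidák–Khatri inequality [21] states that $\mu(K\cap S)\ge\mu(K)\mu(S)$ for a centered Gaussian measure $\mu$, a symmetric convex set $K$ and a symmetric slab $S$. Urysohn's inequality [20] states that $\frac12\mathbb E\operatorname{wd}(K,\phi)\ge(\operatorname{vol}K/\operatorname{vol}\mathbb B)^{1/p}$ for compact convex $K$ and $\phi$ uniform on the unit sphere.

**Theorem 2.** *Let the $w_k$ be i.i.d. and $(\alpha,\ell,b)$-regular. Let the $\phi_k$ be i.i.d., uniform on the unit sphere and independent of the disturbances. Suppose that $0<\sqrt p\,\nu\le\ell$, that $\Omega\supseteq\hat\theta_0+\sqrt p\,\eta_*\mathbb B$, and that the true parameter is $\theta_k\equiv\hat\theta_0$. Then every guaranteed estimator satisfies*

$$\mathbb E\min\{W_k,\sqrt p\,\ell\}\ge c\sqrt p\,\eta_*\qquad\text{for all }k\ge\lceil p/q_*\rceil,$$

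*where $c>0$ depends only on $\alpha$ and $b$.*

*Proof.* Let $n=\lceil p/q_*\rceil$. By (3), $n\nu\ge\sqrt p\,\eta_*$ and $nq_*\le2p$. With $s_j=\min\{s_j^+,s_j^-\}$, define

$$U=\{v\in\sqrt p\,\eta_*\mathbb B:\ |\phi_j^\top v|\le s_j\text{ for }k-n\le j<k\}.$$

For $v\in U$, consider the path $\vartheta_j=\hat\theta_0+\max\{0,j-k+n\}\,v/n$ for $j\le k$. It starts at $\hat\theta_0$, stays in $\Omega$ and obeys the drift bound. By (2), it is consistent with all samples before $k$. A guaranteed estimator must therefore have $K_k\supseteq\hat\theta_0+U$.

Let $\sigma=\eta_*/2$ and $\mu=\mathcal N(0,\sigma^2I)$. Markov's inequality gives $\mu(\sqrt p\,\eta_*\mathbb B)\ge3/4$. For a standard normal variable $X$, put $\chi(u)=-\log\mathbb P(|X|\le u)$. The integral $I_\alpha=\int_0^\infty u^\alpha|\chi'(u)|\,du$ is finite, because $|\chi'(u)|$ is $O(1/u)$ at zero and has Gaussian decay. Regularity gives

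$$\mathbb E\chi(s_j/\sigma)=\int_0^\infty|\chi'(u)|\,\mathbb P(s_j\le\sigma u)\,du\le2bI_\alpha q_*.$$

By repeated use of the Šidák–Khatri inequality,

$$\mathbb E\log\mu(U)\ge\log\tfrac34-2bI_\alpha nq_*\ge-(1+4bI_\alpha)p.$$

Since $\operatorname{wd}(U,\phi_k)\le2\sqrt p\,\ell$, we have $\min\{W_k,\sqrt p\,\ell\}\ge\frac12\operatorname{wd}(U,\phi_k)$. Moreover, $\operatorname{vol}U\ge(2\pi\sigma^2)^{p/2}\mu(U)$ and $\operatorname{vol}\mathbb B\le(2\pi e/p)^{p/2}$. As $\phi_k$ is independent of $U$, the inequalities of Urysohn and Jensen give

$$\mathbb E\min\{W_k,\sqrt p\,\ell\}\ge\sigma\sqrt{p/e}\;\mathbb E\big[\mu(U)^{1/p}\big]\ge\tfrac12e^{-3/2-4bI_\alpha}\sqrt p\,\eta_*.\qquad∎$$

Theorem 2 also applies to exact SMID with unlimited memory. In the worst case over regressors, a stack of $\lceil M_0\rceil$ samples therefore loses only a factor depending on $\alpha$ and $b$ in long-run capped width.

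## V. Safety-Critical Control with Drifting Parameters

The width $W_k$ governs the cost of parameter uncertainty in a CBF constraint. Consider a system with one uncertain channel,

$$\dot x=f(x)+d(x)\big(\varphi(x)^\top\theta(t)+w(t)\big)+g(x)u,$$

where $\|\varphi(x)\|\le1$ on the operating domain and $|w(t)|\le\bar w$. The scalar in parentheses is measured at times $t_0<t_1<\cdots$ tending to infinity. Suppose that $\theta(t_0)\in\mathcal Z_0$, that $\theta(t)\in\Omega$, and that $\|\theta(t)-\theta(t_k)\|\le\nu$ on $[t_k,t_{k+1}]$. The samples then satisfy (1) with $\phi_k=\varphi(x(t_k))$.

Let $h$ be continuously differentiable, let $\kappa$ be an extended class $\mathcal K_\infty$ function, and write $L_fh=\nabla h^\top f$. In line with the robust adaptive CBFs of [1], [3], impose on $[t_k,t_{k+1})$ the constraint

$$L_fh+L_gh\,u+\min_{\vartheta\in K_k}L_dh\,\varphi^\top\vartheta-(\nu+\bar w)|L_dh|\ge-\kappa(h), \tag{18}$$

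where $K_k$ comes from Sec. IV. The constraint is affine in $u$.

**Corollary 1.** *Every absolutely continuous trajectory that starts in $\{h\ge0\}$ and satisfies (18) almost everywhere remains in $\{h\ge0\}$. At time $t_k$, (18) is tighter than the corresponding constraint with known $\theta(t_k)$ by at most $|L_dh|(W_k+\nu)$.*

*Proof.* Theorem 1(i) and the bounds on drift and disturbance give $\dot h\ge-\kappa(h)$ almost everywhere. Thus $h$ increases on any interval on which it is negative, so it cannot pass from zero to a negative value. For the second claim, the minimum in (18) differs from its value at $\theta(t_k)\in K_k$ by at most $|L_dh|W_k$. The drift term adds $\nu|L_dh|$. ∎

Definition 2 allows the regressors to depend on the past. The width bounds of Theorem 1 therefore hold in closed loop whenever the sampled disturbance satisfies their hypotheses. The controller needs no probing signal to obtain them.

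## VI. Discussion and Conclusions

We extended recursive guaranteed estimation to drifting parameters without excitation or tuning conditions. For regular disturbances and $0<\sqrt p\,\nu\le\ell$, we showed that a fixed stack attains the optimal long-run capped width, of order $\sqrt p\,\eta_*$, in the worst case over regressors. When the parameters stay in a known bounded set, a larger stack removes the cap at the cost of a term linear in $\nu$.

These are time-averaged bounds along the regressors. They do not control unexcited directions, and they do not imply that $K_k$ lies inside the zonotope of [1] on every trajectory. Vanishing width requires a tight disturbance bound, whereas containment requires only a valid one. The constant $C$ from our proof is very large, so Proposition 1 gives the more useful numerical bound in low dimension. We do not know whether the factor $p^{3/4}$ can be attained with $O(p^2)$ operations per sample.
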